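\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}

\title{Distributional Information Embedding with Short Keys:\\ The Side Information Needed for Optimal Multi-bit Watermarking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He, Liu, Wang, Mao and Bu gave a formula $\beta^*$ for the least error with which one of $m$ messages can be embedded in generated text at worst-case false alarm level $\alpha$. Their scheme has $N+1$ keys, where $N$ is the number of possible texts. Huang, Tian and Narayanan showed that it does not attain $\beta^*$, and repaired it with a set of $N!/(N-m)!+1$ keys. We attain $\beta^*$ exactly with a number of keys that does not depend on $N$, and we determine how much key is needed. For every model with $1-\beta^*\ge2\alpha$, the least key entropy is $(1-\beta^*)\log(m/\alpha)$ to within six bits. For $\alpha\le 1/2$, $O(m/\alpha+m\log m)$ keys suffice, which is optimal in order when $\alpha\log m\le1$. If $m/\alpha$ is an integer and the key must be uniform, the least number of keys that serves every model is exactly $(m/\alpha)^2$. We also give a token-by-token scheme that approaches $\beta^*$, and find the largest message for a given key length to within a constant number of bits.
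\end{abstract}

\section{Introduction}

Text from a large language model (LLM) is hard to trace once it has been released. A multi-bit watermark addresses this by hiding a message, such as a user or model identifier, in the random choices made during generation. The message is recovered with the help of side information, a \emph{key}, which the generator and the decoder must share in secret.

He et al.~\cite{he25} formalized this task as \emph{distributional information embedding}. Their main finite-length result \cite[Theorems 4 and 5]{he25} has two parts. The first is a formula $\beta^*$ for the min-max error with $m$ messages and worst-case false alarm level $\alpha$. The second is a scheme with $N+1$ keys, where $N=|\calX|^T$ is the number of texts of length $T$.

Huang, Tian and Narayanan~\cite{htn} found that this scheme does not attain $\beta^*$ in general, and gave two that do for $m\le N$. The smaller one has a key set of size $N!/(N-m)!+1$, and it spreads mass over all $m!$ labelings of the sets of texts that it uses. He et al.~\cite{he26a} attain $\beta^*$ with randomized decoders for a range of $m$, and up to a residual error with deterministic ones. For $m=1$, it is shown in \cite{he26b} that a fixed continuous key is enough. A finite uniform key with a deterministic decoder is obtained there under a rationality assumption on the model, with an alphabet that depends on the model.

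The value of $\beta^*$ is therefore settled, but these results do not say \emph{how much key it costs}. Questions of this kind go back to Shannon~\cite{shannon} and Simmons~\cite{simmons}. Indeed, a watermarking scheme is an authentication code with splitting and perfect secrecy (see \cite{ps}), and its worst-case false alarm is the impersonation probability. The new difficulty is that the distribution of the ciphertext is dictated by the LLM.

In this paper we strengthen the theorems of \cite{he25,htn} by attaining the same error with a key of nearly the least possible size. Our contributions are the following.
\begin{itemize}
\item \textbf{Asymptotic analysis with a limited key}: We give a converse for the key and a token-by-token scheme. For i.i.d.\ tokens, they determine the largest message length up to an additive constant.
\item \textbf{Finite-length analysis, key adapted to the model}: For an arbitrary model and $\alpha\le1/2$, we attain $\beta^*$ with $O(m/\alpha+m\log m)$ keys. Whenever $1-\beta^*\ge 2\alpha$, the entropy of this key is within a universal constant of the minimum for that model. We also show that no scheme with $N+1$ keys is optimal in general.
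\item \textbf{Finite-length analysis, key fixed in advance}: When $m/\alpha$ is an integer, a uniform key on $(m/\alpha)^2$ values attains $\beta^*$ for every model, and no smaller uniform key does. This is new even for $m=1$.
\end{itemize}
Our decoders are deterministic. They depend on the model, as the optimization problem of \cite{he25} permits and as decoders in \cite{he26a,he26b} do. The decoder of \cite{htn} does not. We prove that an optimal decoder which ignores the model needs exponentially many keys in $m$.

\section{Problem Formulation}

\paragraph{Embedding with a Key}
We use the setting of \cite{he25}. A \emph{text} is a sequence $x\in\calX^T$ over a finite alphabet, and the model is an arbitrary distribution $Q$ on the $N$ texts. We write $\zeta$ for the entire side information. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

\begin{definition}[Watermarking Scheme with $K$ Keys]
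A scheme consists of a set $\calZ$ of size $K$, distributions $\bbP_1,\dots,\bbP_m$ on $\calX^T\times\calZ$, and a decoder $\gamma:\calX^T\times\calZ\to\{0,1,\dots,m\}$. Under message $j$, the text and the key have law $\bbP_j$. The output $0$ means ``not watermarked''.
\end{definition}

\begin{assumption}[Secrecy]\label{as}
All the $\bbP_j$ have the same text marginal $P$ and the same key marginal $w$.
\end{assumption}

Thus $\zeta\sim w$ is shared beforehand, and the generator samples from $\bbP_j(\cdot\mid\zeta)$ using private randomness.

\paragraph{Detection and Decoding}
Fix $\alpha\in(0,1)$, a divergence $\sD$ and a level $d\ge0$. A scheme is \emph{feasible} if Assumption~\ref{as} holds, $\sD(P,Q)\le d$, and
\begin{equation}\label{fa}
w(\{z:\gamma(x,z)\ne0\})\le\alpha\quad\text{for every text }x.
\end{equation}
Condition \eqref{fa} says that the false alarm probability is at most $\alpha$ for every distribution of human text. For $d=0$ we have $P=Q$, and the scheme is \emph{distortion-free}. The error of a scheme is $\beta=\max_j\bbP_j(\gamma\ne j)$. Throughout, we put
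\begin{equation}\label{bstar}
n=\frac m\alpha,\qquad
\beta^*=\min_{P:\sD(P,Q)\le d}\sum_x\Big(P(x)-\frac1n\Big)_+ .
\end{equation}
As in \cite{he25}, the minimum is assumed to be attained, at $P^*$. A feasible scheme is \emph{optimal} if $\beta=\beta^*$.

\section{Asymptotic Results with IID Tokens}

The asymptotic result follows from two bounds that hold for every model and every $T$.

\subsection{Converse Result}

\begin{lemma}[Lower Bounds on the Key]\label{conv}
Every feasible scheme has $\beta\ge\beta^*$ and
\[
K\ge(1-\beta)^2n,\qquad \sH(\zeta)\ge(1-\beta)\log n-1 .
\]
\end{lemma}

See Appendix~\ref{pconv} for the proof. The inequality $\beta\ge\beta^*$ is due to \cite{he25}. At $\beta=0$, the other two have the classical meaning that the key pays $\log m$ bits for secrecy and $\log(1/\alpha)$ bits for authentication.

\subsection{Achievability Result}

Order the texts lexicographically, and let $F(x)=\sum_{y<x}P(y)$. Let $K\ge n$ and $r=\lfloor K/n\rfloor$, and let $\zeta$ be uniform on $\{0,\dots,K-1\}$.
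\begin{itemize}
\item To embed $j$, put $u=(\zeta-(j-1)r)\bmod K$. Draw $U$ uniformly from $[\frac uK,\frac{u+1}K)$, and output the text $x$ with $F(x)\le U<F(x)+P(x)$.
\item To decode $x$, put $v=(\zeta-\lfloor KF(x)\rfloor)\bmod K$. Output $1+\lfloor v/r\rfloor$ if $v<mr$, and $0$ otherwise.
\end{itemize}

\begin{theorem}[Token-by-Token Scheme]\label{seq}
This scheme satisfies Assumption~\ref{as} and \eqref{fa}, has text marginal $P$, and has
\[
\beta\le\sum_x\Big(P(x)-\frac{r-1}K\Big)_+ .
\]
For $P=P^*$ we get $\beta\le\beta^*+2n/K$, and $\beta\le\beta^*+1/r$ if $K=rn$.
\end{theorem}

Both maps are computed by arithmetic coding, in one pass through $T$ next-token distributions of $P$. Sampling by arithmetic coding is familiar from steganography~\cite{ziegler}, and for $m=1$ the scheme is a discrete version of \cite[Theorem 2]{he26b}.

\begin{theorem}[Largest Message with a Limited Key]\label{asy}
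Let $d=0$, and let the tokens be i.i.d.\ with law $Q_X$, where $V=\mathrm{Var}(\log Q_X(X))>0$. Fix $\bar\beta\in(0,1)$. Let $m^*$ be the largest $m$ for which a feasible scheme with at most $K$ keys has $\beta\le\bar\beta$. If $m^*\ge1$, then
\begin{align*}
\log m^*={}&\min\big\{T\sH(Q_X)+\sqrt{TV}\,\Phi^{-1}(\bar\beta),\ \log K\big\}\\
&-\log(1/\alpha)+O(1).
\end{align*}
Here $\Phi$ is the standard normal distribution function, and the $O(1)$ term is bounded in terms of $Q_X$ and $\bar\beta$ alone.
\end{theorem}

Both theorems are proved in Appendix~\ref{pseq}. For fixed $\alpha$ and key rate $R_K>0$, the best information rate is thus $\min\{\sH(Q_X),R_K\}$ at every error level in $(0,1)$. This refines the rate $\sH(Q_X)$ of \cite{he25}. The Gaussian term is the one known from intrinsic randomness~\cite{hayashi}.

\section{Finite-Length Analysis}

We now require the error to equal $\beta^*$, for an arbitrary model. Our first main result lets the key distribution depend on the model, as in \cite{he25,htn}.

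\begin{theorem}[Optimal Scheme with a Short Key]\label{main}
Let $\alpha\le1/2$ and $\sigma=\max\{1-\beta^*,2\alpha\}$. For all $Q$, $d$ and $m$, there is an optimal scheme with
\[
K\le8\sigma n+4m\log(2n),\qquad \sH(\zeta)\le\sigma\log n+6 .
\]
Hence the infimum $\sH^*$ of the key entropy and the least number $K^*$ of keys, over all optimal schemes, satisfy
\begin{align*}
-1\le\sH^*-(1-\beta^*)\log n&\le6&&\text{if }1-\beta^*\ge2\alpha,\\
(1-\beta^*)^2n\le K^*&\le16n&&\text{if }\alpha\log m\le1 .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{pmain}. Both characterizations hold for each individual model. The first condition asks that the success probability be at least twice the false alarm level. The second asks that $1/\alpha$ be at least the number of message bits.

A key is usually distributed before the prompt, and hence $Q$, is known. Our second main result gives the cost of this restriction.

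\begin{theorem}[Key Fixed in Advance]\label{unif}
\leavevmode
\begin{enumerate}
\item[(a)] Let $n$ be an integer. For all $Q$ and $d$ and every integer $r\ge n$, there is an optimal scheme whose key is uniform on $rn$ values. If $N>n$ and $d=0$, there is a $Q$ for which no scheme with a uniform key on fewer than $n^2$ values is optimal.
\item[(b)] Let $n,r$ be integers with $1\le r\le n/4$, and let $N\ge2n$ and $d=0$. There is a $Q$ with $\beta^*=0$ for which every feasible scheme with a uniform key on $rn$ values has $\beta\ge1/(32r)$.
\item[(c)] For any $m$ and $\alpha$, there is one distribution $w$ on at most $\lfloor n\rfloor^2+\lceil n\rceil^2$ keys that admits an optimal scheme for all $Q$ and $d$. If $N>n$, every such $w$ has at least $m\lfloor n\rfloor$ keys.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{punif}. Suppose that $m$ and $1/\alpha$ are powers of two and $N\ge2n$. By (a), a key of $\ell$ fair bits attains $\beta^*$ for every model \emph{if and only if}
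\[
\ell\ge2\log(m/\alpha).
\]
More generally, for $0<\varepsilon\le1/4$, the least $\ell$ that guarantees $\beta\le\beta^*+\varepsilon$ for every model satisfies
\[
-5\le\ell-\log n-\log\min\{n,1/\varepsilon\}\le1 .
\]
The upper bound follows from (a) and Theorem~\ref{seq}. For the lower bound, Lemma~\ref{conv} applied to a model with $\beta^*=0$ excludes $2^\ell\le n/2$. Then (b) forces $r=2^\ell/n$ to exceed $n/4$ or to be at least $1/(32\varepsilon)$.

\begin{example}[Key Lengths]
Take a 32-bit message, $\alpha=2^{-20}$, and $200$ tokens from an alphabet of size $2^{15}$. An index into the key set of \cite{htn} has about $3000\cdot2^{32}$ bits. Theorem~\ref{main} attains the same error with $56$ bits. With fair bits, $104$ are necessary and sufficient. The token-by-token scheme comes within $2^{-20}$ of $\beta^*$ with $72$ fair bits.
\end{example}

The schemes in both main theorems have the following form.

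\begin{definition}[Layering]
Consider finitely many items, each with a demand $a(x)\in[0,1]$. A \emph{layer} of height $t$ and width $k$ consists of $k$ disjoint sets of items, called bins, and a nonnegative load for each item in a bin, such that the loads in every bin sum to $t$. A \emph{layering} is a finite list of layers such that, for each item $x$, its loads sum to $a(x)$ and the layers containing it have total height at most $1$.
\end{definition}

\begin{lemma}[From Layerings to Schemes]\label{lay}
Take as items the texts, with $a(x)=\min\{nP^*(x),1\}$, and any dummy items, so that the total demand is $S\le n$. A layering with all widths at least $m$ gives an optimal scheme. A layer of height $t$ and width $k$ contributes $k$ keys, each of probability $t/n$. If $S<n$, there is one redundant key of probability $1-S/n$.
\end{lemma}

The proof is in Appendix~\ref{play}. The key selects a layer and a cyclic shift, and the message is the shifted index of the bin that contains the text.

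\begin{remark}[Origin of the Ingredients]
Cyclic decoders, the redundant key and the completion of a partial coupling come from \cite{he25}. Texts are grouped in \cite{he26a}. Dummy items and decompositions into sets of texts appear in \cite{htn}. The new step is to regroup the texts from layer to layer so that few layers are needed. For this we adapt Walker's alias method~\cite{walker}, dyadic splitting as in Knuth and Yao~\cite{ky}, and McNaughton's wrap-around rule~\cite{mcn}.
\end{remark}

Finally, Theorem~\ref{main} has a term that is superlinear in $m$, and its decoder depends on the model. Neither feature can be avoided.

\begin{theorem}[Two Obstructions]\label{obs}
Let $d=0$.
\begin{enumerate}
\item[(a)] If $m\ge4$ and $N>n$, there is a $Q$ for which every optimal scheme has $K\ge\frac m{12}\sqrt{\log(m/4)}$.
\item[(b)] Let $n$ be an integer and $N\ge2n$. If one decoder $\gamma$ belongs to an optimal scheme for every $Q$, then $K\ge2^{m-1}$, even if $w$ may depend on $Q$.
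\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pobs}. Part (a) uses the sampling argument of Katz and Trevisan~\cite{kt} for locally decodable codes. For fixed $\alpha\le1/2$, it combines with Theorem~\ref{main} to give a worst-case key length of $\log m+\Theta(\log\log m)$. Taking $N=\lfloor n\rfloor+1$ and $m$ large, it also shows that no choice of encoder and decoder can restore the $N+1$ keys of \cite[Theorem 5]{he25}.

Part (b) concerns the alphabet $\calZ$ and not the support of $w$. If each key is renamed by its table $\gamma(\cdot,z)$, as in \cite{htn}, our decoder becomes a table lookup that ignores the model. The bounds of Theorem~\ref{main} then still hold for the support size and the entropy of the key.

\section{Discussion and Future Works}

At small error and false alarm levels, optimal multi-bit watermarking needs about $\log(m/\alpha)$ key bits, whatever the vocabulary and the text length. If the bits must be fair, exact optimality doubles this cost.

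Two gaps remain. For fixed $\alpha\le1/2$, we place the worst-case number of keys only between the orders $m\sqrt{\log m}$ and $m\log m$. For a fixed key distribution that need not be uniform, the bounds in Theorem~\ref{unif}(c) differ by a factor of order $1/\alpha$. In addition, the model of \cite{he25} treats one unedited text per key, and our exactly optimal schemes work with the distribution of whole texts. It would be useful to reach the entropy in Theorem~\ref{main} with a one-pass scheme.

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{conv}}\label{pconv}

Let $\mu(x,z)=\bbP_{\gamma(x,z)}(x,z)$ if $\gamma(x,z)\ne0$, and $\mu(x,z)=0$ otherwise. Put $s(z)=\frac1m\sum_x\mu(x,z)$ and $s=\sum_zs(z)$. Then $s$ is the average success probability, so $s\ge1-\beta$.

By Assumption~\ref{as}, we have $\mu(x,z)\le\min\{P(x),w(z)\}$, $s(z)\le w(z)$, and $\sum_z\mu(x,z)\le mP(x)$. By \eqref{fa}, also $\sum_z\mu(x,z)\le\alpha$. Hence $s\le\sum_x\min\{P(x),1/n\}\le1-\beta^*$, which gives $\beta\ge\beta^*$. Using \eqref{fa} again,
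\[
\sum_zs(z)^2\le\sum_zs(z)w(z)\le\frac1m\sum_xP(x)\sum_{z:\gamma(x,z)\ne0}w(z)\le\frac1n .
\]
The Cauchy--Schwarz inequality gives $s^2\le K/n$. If $s>0$, Jensen's inequality gives
\[
\sH(\zeta)\ge\sum_zs(z)\log\frac1{w(z)}\ge s\log\frac{s}{\sum_zs(z)w(z)}\ge s\log n+s\log s\ge(1-\beta)\log n-1 .
\]
If $s=0$, then $\beta=1$ and the entropy bound is trivial.\qed

\subsection{Proof of Theorem~\ref{seq} and Theorem~\ref{asy}}\label{pseq}

\paragraph{The token-by-token scheme}
For every $j$, the point $U$ is uniform on $[0,1)$, so the text has law $P$. Every text is accepted by exactly $mr\le\alpha K$ keys. If the output $x$ satisfies $U-F(x)<(r-1)/K$, then $0\le u-\lfloor KF(x)\rfloor\le r-1$. In that case $(j-1)r\le v<jr$, and the decoder returns $j$. The success probability is therefore at least $\sum_x\min\{P(x),(r-1)/K\}$.

For $P=P^*$, this sum is at least $\frac{n(r-1)}K(1-\beta^*)$, because the factor $\frac{n(r-1)}K$ is at most $1$. This factor exceeds $1-2n/K$, and it equals $1-1/r$ when $K=rn$.\qed

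\paragraph{The largest message}
Let $g(\nu)=\sum_x(Q(x)-1/\nu)_+$. This function is continuous and nondecreasing, with $g(1)=0$ and limit $1$. Let $\nu^*$ be the largest solution of $g(\nu)=\bar\beta$, and put $L=\min\{\nu^*,K\}$.

By Lemma~\ref{conv}, error at most $\bar\beta$ requires $n\le L/(1-\bar\beta)^2$. Conversely, if $n\le L/3$, then $(r-1)/K>1/n-2/K\ge1/\nu^*$, and Theorem~\ref{seq} gives error at most $\bar\beta$. Thus, for any model,
\[
\lfloor\alpha L/3\rfloor\le m^*\le\alpha L/(1-\bar\beta)^2 .
\]
If $m^*\ge1$, it follows that $\log m^*=\log(\alpha L)+O(1)$.

Let $W=-\log U'$, where $U'$ is uniform on $(0,1)$ and independent of $X^T\sim Q$. Then $g(\nu)=\Pr(-\log Q(X^T)+W<\log\nu)$. Apply the Berry--Esseen theorem conditionally on $W$. Since $\Phi$ is Lipschitz and $W$ has finite mean,
\[
g(\nu)=\Phi\Big(\frac{\log\nu-T\sH(Q_X)}{\sqrt{TV}}\Big)+O(T^{-1/2})
\]
uniformly in $\nu$. Setting $\nu=\nu^*$ and inverting $\Phi$ near $\bar\beta$ gives $\log\nu^*=T\sH(Q_X)+\sqrt{TV}\Phi^{-1}(\bar\beta)+O(1)$.\qed

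\subsection{Proof of Lemma~\ref{lay}}\label{play}

Let layer $l$ have height $t_l$, width $k_l$ and loads $\lambda_l(x)$, and index its bins by $\bbZ_{k_l}$. The keys are the pairs $(l,u)$ with $u\in\bbZ_{k_l}$, of probability $t_l/n$, and the redundant key. These probabilities sum to $1$ because $\sum_lk_lt_l=S$.

Set $\gamma(x,(l,u))=j$ if $x$ lies in bin $u+j$ of layer $l$ with $j\in[m]$, and set $\gamma=0$ in all other cases. This is well defined because $k_l\ge m$. A text is accepted by exactly $m$ keys of each layer that contains it. These layers have total height at most $1$, so the text is accepted with probability at most $m/n=\alpha$.

Put $\mu_j(x,(l,u))=\lambda_l(x)/n$ if $\gamma(x,(l,u))=j$, and $\mu_j=0$ elsewhere. The text marginal of $\mu_j$ is $P'(x)=\min\{P^*(x),1/n\}$. Its key marginal $w'_j$ is at most $w$, since the loads in a bin of layer $l$ sum to $t_l$. Its total mass is $1-\beta^*$. Define
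\[
\bbP_j(x,z)=\mu_j(x,z)+\frac{(P^*(x)-P'(x))(w(z)-w'_j(z))}{\beta^*},
\]
omitting the second term if $\beta^*=0$. The marginals of $\bbP_j$ are $P^*$ and $w$, and $\bbP_j(\gamma=j)\ge1-\beta^*$. By Lemma~\ref{conv}, the scheme is optimal.\qed

In the next two proofs we \emph{merge} items. This means that we replace two items by one whose remaining demand is the sum of theirs. In each later layer, both go in the bin of the merged item and divide its load in proportion to their remaining demands.

\subsection{Proof of Theorem~\ref{main}}\label{pmain}

\paragraph{Construction}
The texts have total demand $(1-\beta^*)n$. Add dummy items to bring the total to $S=\sigma n\in[2m,n]$. Merge pairs of items with total demand at most $1$ until there are none. The number $G$ of items left satisfies $2m\le S\le G<2S$.

We build the layers in rounds, subtracting the loads from the demands as we go. We keep a budget $B$ and maintain the following invariant.
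\begin{quote}
Each remaining item is either \emph{full}, with demand exactly $B$, or \emph{active}, with demand in $[0,B]$. Each original item that is part of a remaining item has so far appeared in layers of total height at most $1-B$.
\end{quote}
Initially $B=1$ and all items are active. A round has three steps.
\begin{enumerate}
\item \emph{Pair.} Merge active items, two at a time, until any two have total demand greater than $B$. Let their demands be $a_1\le\dots\le a_g$, and put $h=\lfloor g/2\rfloor$ and $B'=a_{\lceil g/2\rceil}$. Create a layer of height $B-B'$. Each full item gets its own bin. For $i=1,\dots,h$ and $i'=g+1-i$, one further bin holds item $i'$ with load $a_{i'}-B'$ and item $i$ with load $B-a_{i'}$.

Both loads are nonnegative, and the second is less than $a_i$ because $a_i+a_{i'}>B$. The full items and the items $h+1,\dots,g$ now have demand exactly $B'$; this includes the unpaired median when $g$ is odd. Declare all of them full. The items $1,\dots,h$ have demand at most $B'$ and stay active. Replace $B$ by $B'$.

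\item \emph{Halve.} Create a layer of height $B/2$ in which each item with demand at least $B/2$ gets its own bin. Replace $B$ by $B/2$.

\item \emph{Retire.} If no item is active, create a layer of height $B$ with one bin for each full item, and stop. Otherwise, if there are at least $2m$ full items, create such a layer for all but $m$ of them, and remove those items.
\end{enumerate}
Steps 1 and 2 lower $B$ by the height of the new layer, so the invariant is preserved. An item retired in Step 3 has met its demand using total height at most $1$. The number of active items at least halves in each round, so the process ends with a layering.

All widths are at least $m$. The first layer has $\lfloor G/2\rfloor\ge m$ bins, and from then on there are always at least $m$ full items. Step 3, when it acts, retires at least $m$ items. After discarding the layers of height zero, we obtain an optimal scheme from Lemma~\ref{lay}.

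\paragraph{Number of keys}
Suppose that round $k$ starts with $g_k$ active items and $f_k$ full items. Then $1\le g_k\le G2^{1-k}$, $f_1=0$ and $f_k<2m$. There are at most $1+\log G$ rounds, and $\sum_kg_k\le2G-1$. Steps 1 and 2 of round $k$ create at most $2f_k+\frac32g_k$ bins. Step 3 creates at most $G$ bins over all rounds. Counting the redundant key,
\[
K\le4m\log G+\tfrac32(2G-1)+G+1\le4G+4m\log G\le8\sigma n+4m\log(2n).
\]

\paragraph{Entropy}
Condition on the event $E$ that the key is not the redundant one, which has probability $\sigma$. Let $\rho(z)$ be the round in which key $z$ was created. After $k$ rounds we have $B\le2^{-k}$, so the total remaining demand is at most $G2^{-k}$. Hence $\Pr(\rho(\zeta)>k\mid E)\le G2^{-k}/S\le2^{1-k}$ for $k\ge1$, and $\mathbb{E}[\rho(\zeta)\mid E]\le3$.

Each round creates at most $3G$ keys, so the numbers $2^{-\rho(z)}/(3G)$ sum to at most $1$. By Gibbs' inequality, the conditional law of $\zeta$ has entropy at most $\log(3G)+3\le\log(48\sigma n)$. Therefore
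\[
\sH(\zeta)\le\sigma\log n+\sigma\log48+(1-\sigma)\log\frac1{1-\sigma}\le\sigma\log n+\log(48\sigma+1)<\sigma\log n+6,
\]
where the second inequality uses the concavity of the logarithm.

\paragraph{The two characterizations}
The lower bounds are Lemma~\ref{conv}. If $1-\beta^*\ge2\alpha$, then $\sigma=1-\beta^*$. If $\alpha\log m\le1$, then $m\log(2n)=n(\alpha\log m+\alpha\log(2/\alpha))\le2n$, since $\alpha\le1/2$. This gives $K\le16n$.\qed

\subsection{Proof of Theorem~\ref{unif}}\label{punif}

\paragraph{Converse in (a)}
Choose $Q$ on $n+1$ texts, with all masses in $(0,1/n)$, so that every nonempty proper subset of these texts has irrational mass. This is possible because it removes only countably many hyperplanes from an open subset of the simplex. Then $\beta^*=0$.

Take an optimal scheme with a uniform key. For each $j$, join $x$ to $z$ when $\bbP_j(x,z)>0$. In a connected component of this graph, the texts and the keys have the same total mass, which is positive and rational. So the graph on the $n+1$ texts and the $K$ keys is connected, and it has at least $n+K$ edges. Every edge has $\gamma(x,z)=j$, and each text is accepted by at most $\alpha K$ keys. Hence $m(n+K)\le(n+1)\alpha K$, which is $K\ge n^2$.

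\paragraph{Converse in (b)}
Let $k=\lfloor n/(4r)\rfloor\ge n/(8r)$, and let $Q$ be uniform on $G=n+k$ texts. Then $\beta^*=0$. Measure mass in units of $1/K$, where $K=rn$. A key has mass $1$, and a text has mass $r-\delta$, where $\delta=rk/G\in(0,1/4]$.

By \eqref{fa}, at most $Gmr$ pairs $(x,z)$ with $Q(x)>0$ are accepted. So for some $j$, at most $Gr$ of them have $\gamma(x,z)=j$. These pairs form a graph on $G+K$ vertices, which has at least $G+K-Gr=G(1-\delta)$ components. Let $c_0,c_1,c_2$ count the components with no text, one text, and at least two texts. Since $c_1+2c_2\le G$,
\[
2c_0+c_1\ge2G(1-\delta)-G\ge G/2 .
\]
A component with $u$ texts and $v$ keys carries correctly decoded mass at most $\min\{u(r-\delta),v\}$. Both arguments of this minimum sum to $K$ over the components. Therefore
\[
K\beta\ge\frac12\sum_{\text{components}}|u(r-\delta)-v|\ge\frac{c_0+\delta c_1}2\ge\frac{\delta G}4=\frac{rk}4\ge\frac n{32}.
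\]

\paragraph{Converse in (c)}
We begin with an observation that is used again in Appendix~\ref{pobs}. Consider a distortion-free scheme with zero error, and measure mass in units of $1/n$. Write $nQ(x)=1-\varepsilon_x$ and $\omega=nw$, and let $A_{x,j}=\{z:\bbP_j(x,z)>0\}$.

For fixed $x$, the sets $A_{x,j}$ are disjoint, because $\gamma(x,\cdot)=j$ on $A_{x,j}$. Their total weight is at most $m$ by \eqref{fa}, and each has weight at least $1-\varepsilon_x$. The mass that $\bbP_j$ puts on $A_{x,j}$ through texts other than $x$ equals $\omega(A_{x,j})-(1-\varepsilon_x)$, so it is at most $m\varepsilon_x$. If $x\ne y$, all the mass on a key comes from a text other than $x$ or from a text other than $y$. Thus
\begin{equation}\label{share}
z\in A_{x,j}\cap A_{y,j},\ x\ne y\quad\Longrightarrow\quad\omega(z)\le m(\varepsilon_x+\varepsilon_y).
\end{equation}

Now let $w$ be given, and let $k=\lfloor n\rfloor$. Give the texts $1,\dots,k$ mass $1-\varepsilon$ each, and give a text $x_0$ the remaining mass $n-k+k\varepsilon$. Choose a small $\varepsilon>0$ so that this last mass is at most $1$, $2m\varepsilon$ is less than every positive key weight, and no set of keys has weight $1-\varepsilon$. Then $\beta^*=0$.

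In an optimal scheme, for each $(x,j)\in[k]\times[m]$ we have $\omega(A_{x,j})\ne1-\varepsilon$. So some $z\in A_{x,j}$ also lies in $A_{y,j}$ for another text $y$. By \eqref{share}, the sets $A_{1,j},\dots,A_{k,j}$ are disjoint, so $y=x_0$. The key $z$ determines $j=\gamma(x_0,z)$, and then $x$. Hence there are at least $mk$ keys.

\paragraph{Achievability}
The main step is the following decomposition.

\begin{lemma}[Equal Layers]\label{eq}
Let $r\ge k\ge1$ be integers. Any finite family of demands $s(x)\in[0,r]$ with total $rk$ is the sum of the loads of $r$ layers of height $1$ and width $k$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, put all items in the single bin of each layer, with loads $s(x)/r$.

Let $k\ge2$. Merge pairs with total at most $r$ until there are none, and order the demands as $s_1\ge\dots\ge s_G$. Then $G\ge k$. If $G=k$, all demands equal $r$, and each item gets its own bin in every layer. So assume $G>k$.

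\emph{Case $s_1\le r-1$.} Lay the items out as consecutive half-open intervals of lengths $s_i$ that fill $[0,rk)$. Make the cell $[c,c+1)$ a bin of layer $c\bmod r$, for $c=0,\dots,rk-1$. It contains the items that meet it, with the lengths of the intersections as loads. An interval of length at most $r-1$ meets at most $r$ consecutive cells, so it lies in at most one bin of each layer.

\emph{Case $s_1>r-1$.} Put $e=r-s_1\in[0,1)$, and call the items $k+1,\dots,G$ the pool. The pool has total demand $\sum_{i\le k}(r-s_i)\ge e$. Also $s_k>1$, since $s_k+s_{k+1}>r\ge2$. We can therefore form one layer as follows. Its first bin holds item $1$ with load $1-e$, and the pool with total load $e$. Each of the items $2,\dots,k$ gets its own bin.

Item $1$ now has demand exactly $r-1$, and the items $2,\dots,k$ have demand at most $r-1$. Every pool item also has demand at most $r-1$. If $s_k\le r-1$, this follows from the ordering. Otherwise, the whole pool has remaining demand $\sum_{i=2}^k(r-s_i)<k-1\le r-1$.

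The items other than $1$ have total remaining demand $(r-1)(k-1)$. By induction, they fill $r-1$ layers of width $k-1$. Add to each of these layers a bin for item $1$.
\end{proof}

Add dummy items to bring the total demand in Lemma~\ref{lay} to $S=n$. If $n$ is an integer and $r\ge n$, apply Lemma~\ref{eq} to $s=ra$ with $k=n$, and divide all loads by $r$. This gives $r$ layers of height $1/r$ and width $n\ge m$. Lemma~\ref{lay} yields an optimal scheme with $rn$ equally likely keys. This proves (a), and also (c) for integer $n$.

Otherwise, write $n=k+f$ with an integer $k\ge m$ and $0<f<1$. Lay the items out as consecutive intervals of lengths $a(x)$ that fill $[0,n)$. Let $(1-f)a'(x)$ and $fa''(x)$ be the measures of the points in the interval of $x$ whose fractional parts lie in $[f,1)$ and in $[0,f)$, respectively. Since $a(x)\le1$, both $a'$ and $a''$ take values in $[0,1]$. Their totals are $k$ and $k+1$, and $a=(1-f)a'+fa''$.

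Apply Lemma~\ref{eq} to $ka'$ and to $(k+1)a''$, and rescale. We get $k$ layers of width $k$ and height $(1-f)/k$, and $k+1$ layers of width $k+1$ and height $f/(k+1)$. The heights sum to $1$, so this is a layering of $a$. The resulting distribution on $k^2+(k+1)^2$ keys depends only on $n$.\qed

\subsection{Proof of Theorem~\ref{obs}}\label{pobs}

\paragraph{Part (a)}
We use the units and the notation of \eqref{share}. Let $G=\lfloor n\rfloor+1>m$. For $2\le x\le G$, give text $x$ mass $1-\varepsilon_x$, where $\varepsilon_x=\delta^x$. Give text $1$ the remaining mass $n-\lfloor n\rfloor+\sum_{x\ge2}\varepsilon_x$. Choose $\delta>0$ so small that this mass is at most $1$, $4m^3\delta\le1$, and $4\,m!\,\delta<1$. Then $\beta^*=0$.

Take an optimal scheme with $K=qm$ keys. Lemma~\ref{conv} gives $q\ge1$, and we must show that $\log(m/4)\le144q^2$. Put $L=\lceil32q\rceil$. The claim is immediate if $q>m$ or if $m<2^{L+3}$. So assume $K\le m^2$ and $m\ge2^{L+3}$.

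\emph{Step 1: at some scale, few keys are shared.}
Let $c(z)$ be the largest $y\in\{2,\dots,G\}$ with $\omega(z)\le2m\varepsilon_y$, and let $c(z)=1$ if there is none. Say that the pair $(x,j)$ \emph{shares} $z$ if $z\in A_{x,j}\cap A_{y,j}$ for some $y\ne x$.

By \eqref{share}, among the texts $x$ with $z\in A_{x,j}$, all but the largest are at most $c(z)$. If there are two or more such texts, this accounts for at least half of them. Each text uses $z$ for at most one $j$. Hence at most $2c(z)$ pairs share $z$.

Let $I$ be the set of the $L$ largest powers of two not exceeding $m$. Each of them exceeds $m2^{-L}\ge8$. Summing a geometric series gives
\[
\sum_{i\in I}\frac1i\sum_{z:c(z)\le i}2c(z)\le4K .
\]
Fix $i\in I$ whose term is at most $4K/L\le m/8$. Call a pair \emph{clean} if it shares no key with $c(z)\le i$. At most $mi/8$ pairs are not clean.

Fewer than $i/4$ texts have more than $m/2$ pairs that are not clean. So at least $i-1-i/4\ge i/2$ texts $x\in\{2,\dots,i\}$ have at least $m/2$ clean pairs. Call these texts \emph{good}. For a good text $x$, call $A_{x,j}$ a \emph{recovery set} if $(x,j)$ is clean and $|A_{x,j}|\le4q$. The sets $A_{x,j}$ are disjoint, so fewer than $m/4$ of them have size greater than $4q$. Every good text therefore has at least $m/4$ disjoint recovery sets.

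\emph{Step 2: few keys cannot recover many texts.}
On a recovery set $A=A_{x,j}$, other texts put $\bbP_j$-mass only on keys with $c(z)>i$. These keys have total weight at most $2mK\varepsilon_{i+1}\le2m^3\delta\varepsilon_x\le\varepsilon_x/2$. Hence
\begin{equation}\label{rec}
\varepsilon_x/2\le1-\omega(A)\le\varepsilon_x .
\end{equation}
Suppose that a set $R$ of keys contains recovery sets $A_x$ of $t$ different good texts $x$. We claim that $t\le|R|+1$.

If not, the $t\le m$ vectors $(1,-\mathbf 1_{A_x})\in\{0,\pm1\}^{1+|R|}$ are linearly dependent. By Cramer's rule, they satisfy a nontrivial relation with integer coefficients $|b_x|\le m!$. Taking the inner product with $(1,(\omega(z))_{z\in R})$ gives $\sum_xb_x(1-\omega(A_x))=0$. Consider the least $x$ with $b_x\ne0$. By \eqref{rec}, its term has absolute value at least $\varepsilon_x/2$. The other terms have total absolute value at most $2\,m!\,\delta\varepsilon_x<\varepsilon_x/2$, a contradiction.

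\emph{Step 3: sampling.}
Put each key in $R$ independently with probability $\theta=(4/m)^{1/(4q)}$. A given recovery set lies in $R$ with probability at least $4/m$. So a good text has a recovery set in $R$ with probability at least $1-(1-4/m)^{m/4}>1/2$. Taking expectations in Step 2 gives $i/4\le\theta qm+1$. Since $i>m2^{-L}\ge8$, we get $m2^{-L}/8\le\theta qm$, and so
\[
(m/4)^{1/(4q)}=1/\theta\le8q\,2^L\le16q\,2^{32q}\le2^{36q}.
\]
Thus $\log(m/4)\le144q^2$.\qed

\paragraph{Part (b)}
Fix a set of $2n$ texts. Let $Y$ be any subset of size $n$, and let $Q$ be uniform on $Y$, so that $\beta^*=0$. Take an optimal scheme for $Q$ that uses $\gamma$.

For $x\in Y$, each set $\{z:\gamma(x,z)=j\}$ has probability at least $1/n$. By \eqref{fa}, each has probability exactly $1/n$, and so $\bbP_j(x,z)=w(z)$ on it. Consequently, if $w(z)>0$, then for every $j\in[m]$ exactly one $x\in Y$ has $\gamma(x,z)=j$. Say that a key with this last property \emph{fits} $Y$. By Lemma~\ref{conv} applied to the support of $w$, at least $n$ keys fit $Y$.

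Now fix a key $z$, and let $b_j$ be the number of the $2n$ texts that it decodes to $j$. The number of subsets that $z$ fits is at most $4^n\prod_jb_j2^{-b_j}\le4^n2^{-m}$. Counting the pairs $(z,Y)$ in which $z$ fits $Y$ gives
\[
K\,4^n2^{-m}\ge n\binom{2n}n\ge\frac{4^n}2 ,
\]
so $K\ge2^{m-1}$.\qed

\end{document}
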